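# Submodular unsplittable flow on trees via truncated demands

Claude

*Autonomous unpublished manuscript*

**Abstract** Adamaszek, Chalermsook, Ene and Wiese gave a randomized $O(k\log n)$-approximation for maximizing a non-negative submodular function under unsplittable flow constraints on a tree with $n$ vertices and pathwidth $k$. They also gave a polynomial-sized relaxation whose integrality gap obeys the same bound. We give a short proof of both statements. In place of their geometric extended formulation we use a single family of inequalities in the original variables, in which demands are truncated according to the slack of a task. The inequalities are valid by a one-edge argument, and the rounding is analyzed by Markov's inequality. The proof needs no rectangle drawings, no discretization, and no distinction between big and small tasks.

**Keywords** Unsplittable flow · Submodular maximization · Contention resolution

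**Mathematics Subject Classification** 68W25 · 90C05 · 90C27

## 1 Introduction

Many allocation problems combine diminishing returns with packing constraints. Chekuri, Vondrák and Zenklusen [7] showed that such a problem can be approximated once its constraints have a tractable relaxation with a monotone *contention resolution (CR) scheme*, which is a rule for trimming a random sample to a feasible set. The work that remains for a particular problem is to find the relaxation and the rule.

In the Unsplittable Flow problem (UFP) on a tree, each task asks for a given amount of capacity along a path, and we must choose tasks that fit together. The natural LP has integrality gap $\Omega(n)$ even when the tree is a path [5], so a stronger relaxation is needed. For linear objectives, Chekuri, Ene and Korula [6] gave a combinatorial $O(\log^2 n)$-approximation. Adamaszek, Chalermsook, Ene and Wiese [1] obtained the ratio $O(k\log n)$ for submodular objectives on trees of pathwidth $k$.

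The relaxation of [1] draws tasks as disjoint rectangles and has a variable for each task, path and height. Its size is pseudo-polynomial at first. To shrink it, tasks are classified as big or small on each path. Big tasks are handled by an overlap bound of Bonsma, Schulz and Wiese [3]. Small tasks are grouped by bottleneck capacity and repacked on a grid of heights.

**Our contributions.** We prove the main theorem of [1] (Theorem 1 there) without these steps.

**Theorem 1** *Consider UFP with $m$ tasks on a tree with $n\ge 2$ vertices and pathwidth $k$. Let the objective be a non-negative submodular function, not necessarily monotone, given by a value oracle.*

1. *There is a randomized polynomial-time $O(k\log n)$-approximation algorithm.*
2. *There is a polyhedral relaxation with one variable per task and $O(n^2m)$ constraints whose integrality gap, measured by the multilinear extension, is at most $32(k+1)(\lfloor\log_2 n\rfloor+1)$.*

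The idea is as follows. Take the tasks that use the first edge of a path, and define the *slack* of such a task as its bottleneck capacity on the path minus its demand. A task is safe if the other chosen tasks with at most its slack fit into that slack. In any feasible solution, the tasks with at most its slack do fit, *except possibly for one of them*. Truncating the demands limits the effect of this exception and yields a valid linear inequality. The same inequality bounds the probability that the task is unsafe in a random sample.

The outline of the proof is inherited. The centroid decomposition is from [6]. Covering the tree by paths so that each task meets $O(k)$ of them, and then applying [7], is the plan of [1]. We prove the decomposition statements from scratch. The only outside result used for Theorem 1 is the general framework of [7], on which [1] also relies.

**Other related work.** Truncated sizes come from work on stochastic knapsack [8]. Our inequality and its analysis are closest to those of Gupta, Krishnaswamy, Molinaro and Ravi [10, (2.2) and Lemma 2.2]. They use a time-indexed LP in which the sizes of the items started by time $t$, truncated at $t$, sum to at most $2t$. Monotone CR schemes for related time-indexed LPs appear in [12, 14]. What we add is that for UFP the slack can serve as the only start time of a task, so the time index disappears. The slack is also the height at which [1, 3] draw a big task. Sampling followed by alteration is a standard method; see [2, 4].

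For linear objectives, Friggstad and Gao [9] obtained an $O(\log^2 n)$ integrality gap from rank constraints. See [11] for more on relaxations of UFP on trees.

## 2 Preliminaries

**Formal problem definitions.** We are given a tree $T=(V,E)$ with capacities $u_e\in\mathbb Z_{\ge0}$ and a set $\mathcal T$ of tasks. Task $i$ has a path $p_i$ in $T$ and a demand $d_i\in\mathbb Z_{\ge0}$. Write $d(S)=\sum_{i\in S}d_i$. A set $S\subseteq\mathcal T$ is *feasible* if $d(\{i\in S: e\in p_i\})\le u_e$ for every edge $e$. We seek a feasible set maximizing a submodular function $f:2^{\mathcal T}\to\mathbb R_{\ge0}$, and denote the optimum by $\mathrm{OPT}$. Tasks that are infeasible on their own are deleted in advance.

For $x\in[0,1]^{\mathcal T}$, let $R(x)$ contain each task $i$ independently with probability $x_i$. The *multilinear extension* of $f$ is $F(x)=\mathbb E[f(R(x))]$; for a linear objective it is the usual LP objective. A *relaxation* is a polytope $Q\subseteq[0,1]^{\mathcal T}$ containing the indicator vector of every feasible set. Its *integrality gap* is at most $\gamma$ if $F(x)\le\gamma\cdot\mathrm{OPT}$ for all $x\in Q$.

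**Path decompositions.** A *path decomposition* of a graph is a sequence of vertex sets, called *bags*, such that each vertex occurs in a non-empty run of consecutive bags and the two ends of each edge share a bag. The graph has pathwidth at most $k$ if it has such a decomposition with bags of size at most $k+1$.

Two facts follow directly from the definition. Restricting the bags to the vertices of a subgraph gives a path decomposition of that subgraph. The bags that meet a connected vertex set are consecutive.

Trees have pathwidth $O(\log n)$ [13], so the ratio in Theorem 1 is always $O(\log^2 n)$.

## 3 A slack relaxation for submodular UFP on trees

Section 3.1 gives the relaxation. Section 3.2 selects the $O(k)$ constraints that each task will use in the rounding of Sect. 3.3. Section 3.4 deduces Theorem 1.

### 3.1 A polynomial-sized relaxation

Let $P$ be a path in $T$ with at least one edge, directed from one end to the other. Let $\mathcal T_P$ be the set of tasks that use the first edge of $P$. Since $T$ is a tree, $p_i\cap P$ is a prefix of $P$ for every $i\in\mathcal T_P$. For such a task define

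$$
\sigma_P(i)=\min_{e\in p_i\cap P}u_e-d_i,
\qquad
B_P(i)=\{j\in\mathcal T_P:\ \sigma_P(j)\le\sigma_P(i)\}.
$$

The *slack* $\sigma_P(i)$ is a non-negative integer. Let $Q$ be the set of $x\in[0,1]^{\mathcal T}$ such that

$$
\sum_{j\in B_P(i)}\min\Big\{1,\ \frac{d_j}{\sigma_P(i)+1}\Big\}\,x_j\ \le\ 2
\qquad\text{for every directed path } P \text{ and every } i\in\mathcal T_P. \tag{1}
$$

There are at most $n^2m$ constraints of type (1), and their coefficients are non-negative rationals of polynomial bit length.

**Lemma 1** *The indicator vector of every feasible set $S$ lies in $Q$.*

*Proof* Fix $P$ and $i\in\mathcal T_P$, and let $S'=S\cap B_P(i)$, which we may assume is non-empty. Choose $j\in S'$ with the shortest prefix $p_j\cap P$, and let $e$ be an edge of minimum capacity on this prefix. Every task of $S'$ uses $e$, so

$$
d(S'\setminus\{j\})\le u_e-d_j=\sigma_P(j)\le\sigma_P(i).
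$$

Thus $S'\setminus\{j\}$ contributes less than $1$ to the left side of (1), and $j$ contributes at most $1$. ∎

### 3.2 Partitioning into levels and paths

In a rooted tree, a *downward path* is a path directed from a vertex to one of its proper descendants. The next lemma plays the role of the splitting lemma of [1]. It rests on the standard observation that a path from the first bag to the last bag meets every bag.

**Lemma 2** *Given a rooted tree of pathwidth at most $k$, we can cover its edges by downward paths in polynomial time, so that every path starting at the root shares an edge with at most $2(k+1)$ of them.*

*Proof* For a non-root vertex $v$, let $T_v$ be the subtree formed by $v$ and its descendants. The procedure $\mathrm{Cover}(v)$ chooses vertices $a,b\in T_v$, possibly equal, and outputs the two paths from the parent of $v$ down to $a$ and to $b$. It then calls $\mathrm{Cover}(w)$ for each $w\in T_v$ that lies on neither path but whose parent lies on one of them. Running it on every child of the root covers all edges.

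Calls at the same recursion depth concern disjoint subtrees, and a path starting at the root enters at most one of these subtrees. Such a path therefore shares an edge with at most two output paths per depth. It remains to make the depth at most $k+1$.

The least possible depth of $\mathrm{Cover}(v)$ satisfies $\delta(v)=\min_{a,b}\big(1+\max_w\delta(w)\big)$, where an empty maximum is $0$. Optimal choices of $a,b$ can thus be computed bottom-up in polynomial time.

We show by induction on $|T_v|$ that $\delta(v)\le q$ whenever $T_v$ has a path decomposition with bags of size at most $q$. Discard empty bags, and take $a$ from the first bag and $b$ from the last. The vertices of $T_v$ on the two output paths form a connected set containing $a$ and $b$, so this set meets every bag. Each subtree $T_w$ avoids the set, and hence has a path decomposition with bags of size at most $q-1$. So $\delta(w)\le q-1$ for all $w$, and $\delta(v)\le q$. Taking $q=k+1$ completes the proof. ∎

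Put $L=\lfloor\log_2 n\rfloor+1$.

**Lemma 3** *In polynomial time we can assign each task a level in $\{1,\dots,L\}$ and find families $\mathcal P_1,\dots,\mathcal P_L$ of directed paths such that, for every task $i$ of level $\ell$:*

(a) *every edge of $p_i$ lies on a path of $\mathcal P_\ell$;*

(b) *$p_i$ shares an edge with at most $4(k+1)$ paths of $\mathcal P_\ell$, and it contains the first edge of each of them.*

*Proof* Call $T$ the *piece* of level $1$. Root each piece $C$ at a centroid, that is, a vertex whose removal leaves components with at most $|C|/2$ vertices each. These components are pieces of the next level. Pieces of the same level are vertex-disjoint, and there are at most $L$ levels. Let $\mathcal P_\ell$ be the union of the covers given by Lemma 2 for the pieces of level $\ell$.

A path inside a piece either contains the root of that piece or lies inside a piece of the next level. So each $p_i$ lies in some piece $C$ and contains its root. Give $i$ the level of $C$. Then (a) holds, and $p_i$ avoids the other pieces of this level.

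The path $p_i$ is the union of two paths starting at the root of $C$, which gives the bound in (b). Finally, a path from the root that contains an edge of a downward path also contains its first edge. ∎

For a task $i$ of level $\ell$, let $\mathcal P(i)$ be the set of paths of $\mathcal P_\ell$ that share an edge with $p_i$. By (b), $i\in\mathcal T_P$ for each $P\in\mathcal P(i)$. Set $K=\max\{1,\max_i|\mathcal P(i)|\}$, so that $K\le4(k+1)$.

### 3.3 An LP rounding algorithm

Say that a set $A\subseteq\mathcal T$ *blocks* task $i$ if

$$
d\big((A\cap B_P(i))\setminus\{i\}\big)>\sigma_P(i)\qquad\text{for some }P\in\mathcal P(i). \tag{2}
$$

We round a point $x\in Q$ in two phases.

**Selection phase.** Sample $A=R\big(x/(4K)\big)$.

**Alteration phase.** Choose $\ell\in\{1,\dots,L\}$ uniformly at random. Return the set $\pi(A)$ of tasks of $A$ that have level $\ell$ and are not blocked by $A$.

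**Lemma 4** *For every $A\subseteq\mathcal T$ and every choice of $\ell$, the set $\pi(A)$ is feasible.*

*Proof* Let $e$ be an edge, and suppose that the set $S$ of tasks of $\pi(A)$ using $e$ is non-empty. By Lemma 3(a), $e$ lies on some $P\in\mathcal P_\ell$. By Lemma 3(b), $S\subseteq\mathcal T_P$. Choose $i\in S$ with the largest slack $\sigma_P(i)$. Then $S\subseteq A\cap B_P(i)$ and $P\in\mathcal P(i)$. Since $i$ is not blocked,

$$
d(S)\le d_i+\sigma_P(i)\le u_e. \qquad ∎
$$

**Lemma 5** *Let $x\in Q$ and $A=R(x/(4K))$. Every task $i$ with $x_i>0$ satisfies $\Pr[i\in\pi(A)\mid i\in A]\ge 1/(2L)$.*

*Proof* Fix $P\in\mathcal P(i)$ and let

$$
Z=\sum_{j\in (A\cap B_P(i))\setminus\{i\}}\min\Big\{1,\ \frac{d_j}{\sigma_P(i)+1}\Big\}.
$$

By (1), $\mathbb E[Z]\le 1/(2K)$. If the inequality in (2) holds for $P$, then the demands in this sum add up to at least $\sigma_P(i)+1$, because they are integers. In that case $Z\ge1$: either some term equals $1$, or no term is truncated. By Markov's inequality, this happens with probability at most $1/(2K)$.

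A union bound over $\mathcal P(i)$ shows that $i$ is blocked with probability at most $1/2$. This event does not depend on whether $i\in A$. Independently of $A$, the level of $i$ is chosen with probability $1/L$. ∎

### 3.4 Submodular objective via the CR scheme framework

We now state the framework of [7]. Let $\mathcal I$ be a downward-closed family of subsets of a finite set $N$. Let $Q\subseteq[0,1]^N$ be a polytope containing the indicator vectors of all members of $\mathcal I$. It is *down-monotone* if $0\le y\le x\in Q$ implies $y\in Q$, and *solvable* if linear functions can be optimized over it in polynomial time.

**Definition 1** ([7]) Let $b,c\in[0,1]$. A *$(b,c)$-balanced CR scheme* for $Q$ maps each $y\in bQ$ and each $A\subseteq N$ to a random set $\pi_y(A)\in\mathcal I$ with $\pi_y(A)\subseteq A\cap\operatorname{supp}(y)$, such that

$$
\Pr[i\in\pi_y(R(y))\mid i\in R(y)]\ge c\qquad\text{for all }i\in\operatorname{supp}(y).
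$$

The scheme is *monotone* if $\Pr[i\in\pi_y(A)]\ge\Pr[i\in\pi_y(A')]$ whenever $i\in A\subseteq A'$.

**Theorem 2** ([7], Theorems 1.1 and 1.3 and the discussion following the latter) *Let $f:2^N\to\mathbb R_{\ge0}$ be a submodular function given by a value oracle, with multilinear extension $F$.*

(a) *If $Q$ is down-monotone and solvable and contains every unit vector, then $\max_{x\in Q}F(x)$ has a randomized polynomial-time constant-factor approximation algorithm.*

(b) *If $Q$ has a monotone $(b,c)$-balanced CR scheme that runs in polynomial time, then any $x\in Q$ can be rounded in randomized polynomial time to a set $I\in\mathcal I$ with $\mathbb E[f(I)]\ge bc\,F(x)$.*

*Proof of Theorem 1* Let $\mathcal I$ be the family of feasible sets, and let $Q$ be the polytope of Sect. 3.1. It has $m$ variables and $O(n^2m)$ constraints, and it is down-monotone and solvable. By Lemma 1 it is a relaxation. In particular, it contains every unit vector, and $\max_{x\in Q}F(x)\ge\mathrm{OPT}$.

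Put $\pi_y(A)=\pi(A\cap\operatorname{supp}(y))$. By Lemmas 4 and 5, this is a $\big(\frac1{4K},\frac1{2L}\big)$-balanced CR scheme for $Q$, and it runs in polynomial time. It is monotone, because a task blocked by a set is also blocked by every superset.

By Theorem 2(b), every $x\in Q$ can therefore be rounded to a feasible set $I$ with

$$
\mathbb E[f(I)]\ \ge\ \frac{F(x)}{8KL}\ \ge\ \frac{F(x)}{32(k+1)(\lfloor\log_2 n\rfloor+1)}.
$$

Since $f(I)\le\mathrm{OPT}$, this proves the bound on the integrality gap. Applying the rounding to the point found by Theorem 2(a) gives the $O(k\log n)$-approximation, as $k\ge1$ and $n\ge2$. ∎
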